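# A short proof of the positivity of the link-potential, and a corrected ground state

Claude

*Autonomous unpublished manuscript*

**Abstract.** The link-potential of Barrett, Bura, Huang and Reidys is the mean loss in variation of information between two columns of an alignment when a fixed number of rows is deleted at random. Their main theorem states that it vanishes if the symbols of the two columns correspond bijectively, and is positive in all other cases.

A short proof is given, for any number of deleted rows. The potential is a sum of two conditional mutual informations, and exchanging two rows shows when this sum is positive.

The same authors assert that, for deletion of one row, uniform links have the least non-zero potential. A four-row example shows that this is false as stated. The assertion is proved, by a short argument, among links in which every symbol pair occurs. A different lower bound, sharp for an even number of rows, is proved for all links of non-zero potential.

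## 1. Introduction

A multiple sequence alignment is an array of symbols whose rows are sequences and whose columns are called sites. The dependence between two sites can be measured by their variation of information [2]. Barrett, Bura, Huang and Reidys [1] proposed to detect outlying sequences by observing how this distance reacts to the deletion of rows. They call a pair of sites a link, and the mean decrease of its distance the link-potential.

Their method rests on [1, Theorem 3.1]: the potential is zero if one column is a relabeling of the other, and positive otherwise. The proof in [1], the only earlier one known to us, has three stages. It computes the potential for one deleted row in closed form, shows by a derivative estimate that an auxiliary function is increasing, and then inducts on the number of deleted rows.

We prove the full theorem without any of these stages. After deleting a random set of rows, we read one of the surviving rows at random. The potential measures what either symbol of this row reveals about the deleted set when the other symbol is known, so it is non-negative. If the columns are not relabelings of each other, two deleted sets that differ in one row show that it is positive.

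The ingredients have clear precedents. For one deleted row, [1, Proposition 2.1] already writes the potential as a signed combination of three mutual informations, but this is not used there to determine its sign. Our Proposition 2.1 regroups that identity and extends it to any number of rows. Non-negativity is an instance of the well-known concavity of conditional entropy (see for example [4, Appendix C]). The same principle explains the downward bias of empirical entropy [5].

A second result, [1, Theorem 4.1], asserts that for one deleted row the least non-zero potential, or ground state, belongs to the links in which all symbol pairs are equally frequent. This cannot be proved as stated, because it is false. We prove it among links in which every symbol pair occurs, a hypothesis that the argument in [1] uses tacitly, and we give a bound that holds without this hypothesis. One power series replaces the second-derivative estimates of [1, Lemma 4.1].

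For one deleted row the potential is, up to a factor, the jackknife bias correction of the variation of information; for the entropy analogue see [5,7,8]. Series expansions of entropy bias are classical, and the leading term of our series corresponds to the Miller–Madow correction [6]. What we use is that all terms of the series have the same minimizers.

Section 2 fixes notation and proves the identity for the potential, and Section 3 deduces the main theorem. Section 4, which does not depend on these two results, treats the ground state. Section 5 makes the resulting correction to [1, Theorem 5.1]. No result of [1] is used in any proof.

## 2. Some basic facts

We follow the notation of [1]. Let $\Sigma=(y_{h,i})$ be an array with $k\ge2$ rows over an alphabet $\mathcal A$ of finite size $a\ge2$. A *link* is a pair $(i,j)$ of column indices. We write $Y_i$ and $Y_j$ for its columns and $Y_{i,j}=(Y_i,Y_j)$ for the pair, and regard them as random variables by reading a uniformly random row. With $H$ denoting Shannon entropy in natural logarithms, the *variation of information* is
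$$
\mathfrak D(Y_{i,j})=2H(Y_{i,j})-H(Y_i)-H(Y_j)=H(Y_j\mid Y_i)+H(Y_i\mid Y_j). \tag{2.1}
$$

A superscript $M$ means that the rows in $M\subseteq\{1,\dots,k\}$ have been deleted, and a superscript $x$ stands for $M=\{x\}$. An array with no rows is assigned distance $0$. For $1\le s\le k$, the *link-potential* is
$$
\mathbb E_s[\mathcal Y_{i,j}]=\mathfrak D(Y_{i,j})-\binom ks^{-1}\sum_{|M|=s}\mathfrak D(Y_{i,j}^M). \tag{2.2}
$$

We need one textbook fact, that conditioning reduces entropy [3, Chapter 2]. For random variables $U,V,W$ with finitely many values,
$$
I(V;W\mid U):=H(V\mid U)-H(V\mid U,W)\ \ge\ 0, \tag{2.3}
$$
and equality implies that $V$ and $W$ are conditionally independent given $U$. Indeed, the ratio $T=p(V\mid U)/p(V\mid U,W)$ has mean at most $1$, so $I(V;W\mid U)=\mathbb E[-\ln T]\ge\mathbb E[1-T]\ge0$, and equality forces $T=1$ almost surely.

**Proposition 2.1.** *Let $1\le s<k$. Choose a set $\mathbf M$ of $s$ rows uniformly at random, and then a row $R\notin\mathbf M$ uniformly at random. Put $U=y_{R,i}$ and $V=y_{R,j}$. Then*
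$$
\mathbb E_s[\mathcal Y_{i,j}]=I(V;\mathbf M\mid U)+I(U;\mathbf M\mid V). \tag{2.4}
$$

*Proof.* By symmetry, $R$ is uniform over all $k$ rows. Hence the first term of (2.2) is $H(V\mid U)+H(U\mid V)$. Given $\mathbf M=M$, the pair $(U,V)$ is distributed as $Y_{i,j}^M$. Hence the average in (2.2) is $H(V\mid U,\mathbf M)+H(U\mid V,\mathbf M)$. Subtracting gives (2.4). $\square$

## 3. The link-potential

A link $(i,j)$ is *pure* if some bijection $\beta\colon\mathcal A\to\mathcal A$ satisfies $y_{h,j}=\beta(y_{h,i})$ for every row $h$. The following is [1, Theorem 3.1].

**Theorem 3.1.** *Let $1\le s\le k$. If $(i,j)$ is pure, then $\mathbb E_s[\mathcal Y_{i,j}]=0$. Otherwise $\mathbb E_s[\mathcal Y_{i,j}]>0$, and some set $M$ of $s$ rows satisfies $\mathfrak D(Y_{i,j}^M)<\mathfrak D(Y_{i,j})$.*

*Proof.* A single row has distance $0$, so the potential is the same for $s=k$ as for $s=k-1$. We may therefore assume $s<k$. If the link is pure, then $U$ and $V$ determine each other and both terms of (2.4) vanish.

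Suppose the link is not pure. Then some two rows $x,x'$ agree at exactly one of the two sites. (Otherwise $y_{h,i}\mapsto y_{h,j}$ would be a well-defined injection, and would extend to a bijection of $\mathcal A$.) Interchanging $i$ and $j$ if necessary, let $x$ read $(u,v)$ and $x'$ read $(u,v')$, with $v\ne v'$.

Choose a set $N$ of $s-1$ rows among the other $k-2$. Deleting $N\cup\{x'\}$ and deleting $N\cup\{x\}$ leave the same number $t\ge1$ of rows with $u$ at site $i$. The first deletion leaves one more row reading $(u,v)$ than the second. Thus
$$
\Pr\big(V=v\mid U=u,\ \mathbf M=N\cup\{x'\}\big)-\Pr\big(V=v\mid U=u,\ \mathbf M=N\cup\{x\}\big)=\frac1t\ne0 .
$$
So $V$ and $\mathbf M$ are not conditionally independent given $U$, and (2.3) and (2.4) give $\mathbb E_s[\mathcal Y_{i,j}]>0$. The average in (2.2) is then less than $\mathfrak D(Y_{i,j})$, and so is at least one of the distances being averaged. $\square$

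## 4. The ground state

From now on $s=1$. Call a link *full* if each of the $a^2$ symbol pairs occurs in it, and *uniform* if each occurs $k/a^2$ times. As in [1], put
$$
g(z)=(z-1)\ln\frac z{z-1}\quad(z>1),\qquad g(1)=0,\qquad G(z)=z\,g(z).
$$

According to [1, Theorem 4.1], inequality (4.1) below holds for every non-pure link whenever $a^2$ divides $k$. For a counterexample take $a=2$, $k=4$ and the rows
$$
(0,0),\quad(0,1),\quad(1,1),\quad(1,1).
$$
This link is not pure, and its distance is $\frac34\ln3$. The four possible deletions leave distances $\ln3-\frac23\ln2$, $0$, $\frac43\ln2$ and $\frac43\ln2$. Its potential is therefore $\frac12\ln\frac32\approx0.203$, whereas the right side of (4.1) is $\frac23\ln2\approx0.462$.

The gap in [1] is an application of Jensen's inequality to $G$. This function is shown to be concave on $[1,\infty)$, but it is evaluated at multiplicities that may be $0$. The statement can be repaired in two ways, neither of which needs a divisibility assumption.

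**Theorem 4.1.** *(a) If $(i,j)$ is full, then*
$$
\mathbb E_1[\mathcal Y_{i,j}]\ \ge\ \frac2{k-1}\left[g\Big(\frac ka\Big)-g\Big(\frac k{a^2}\Big)\right], \tag{4.1}
$$
*with equality if and only if the link is uniform.*

*(b) If $(i,j)$ is not pure, then*
$$
\mathbb E_1[\mathcal Y_{i,j}]\ \ge\ \frac1{k-1}\left[g(k)-g\Big(\frac k2\Big)\right], \tag{4.2}
$$
*with equality if and only if one column is constant and the other contains two symbols, $k/2$ times each.*

*Both lower bounds are positive.*

Both parts follow from one expansion. Let $\nu_{uv}$ be the number of rows reading $(u,v)$. Let $\nu_{u\bullet}$ and $\nu_{\bullet v}$ be the multiplicities of $u$ in $Y_i$ and of $v$ in $Y_j$. All sums below run only over symbols and pairs that occur.

**Lemma 4.1.** *For $m\ge0$ put*
$$
c_m=\frac1{m+1}-\frac1{m+2}>0,\qquad S_m=2\sum_{(u,v)}\nu_{uv}^{-m}-\sum_u\nu_{u\bullet}^{-m}-\sum_v\nu_{\bullet v}^{-m}.
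$$
*Then every link satisfies*
$$
k(k-1)\,\mathbb E_1[\mathcal Y_{i,j}]=\sum_{m\ge0}c_mS_m .
$$

*Proof.* Multiplying $\ln\frac z{z-1}=\sum_{l\ge1}z^{-l}/l$ by $z^2-z$ gives, for $z>1$,
$$
G(z)=z-\sum_{m\ge0}c_mz^{-m}. \tag{4.3}
$$
This also holds at $z=1$, because $\sum_m c_m=1$.

Next we recover the closed form of [1, Lemma 3.1] by counting pairs of rows. Let $Z$ be one of $Y_{i,j},Y_i,Y_j$. Let $z_h$ be its entry in row $h$, and $\nu_z$ the multiplicity of an entry $z$. Then
$$
H(Z)=\frac1k\sum_h\ln\frac k{\nu_{z_h}},\qquad H(Z^x)=\frac1{k-1}\sum_{h\ne x}\ln\frac{k-1}{\nu_{z_h}-\mathbf 1[z_h=z_x]}.
$$
So $H(Z)$ and $\frac1k\sum_xH(Z^x)$ are both averages over the $k(k-1)$ ordered pairs $(x,h)$ of distinct rows. For each $z$, exactly $\nu_z(\nu_z-1)$ of these pairs have $z_x=z_h=z$. Subtracting, and then using (4.3), we get
$$
k(k-1)\Big[H(Z)-\frac1k\sum_xH(Z^x)\Big]=G(k)-\sum_zG(\nu_z)=G(k)-k+\sum_{m\ge0}c_m\sum_z\nu_z^{-m}.
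$$
Add the three instances of this identity with the coefficients $2,-1,-1$ of (2.1). The constant $G(k)-k$ cancels, which proves the lemma. $\square$

*Proof of Theorem 4.1.* We bound each $S_m$ separately. If $r$ positive numbers $t_1,\dots,t_r$ have sum $t$, convexity of $z\mapsto z^{-m}$ gives
$$
t_1^{-m}+\dots+t_r^{-m}\ \ge\ r^{m+1}t^{-m}. \tag{4.4}
$$
Equality holds when the numbers are all equal, and for $m\ge1$ only then. To sum the resulting bounds we use (4.3) at $z=k/r$, which reads
$$
\sum_{m\ge0}c_m\,r^{m+1}k^{-m}=k\Big[1-g\Big(\frac kr\Big)\Big]\qquad(1\le r\le k). \tag{4.5}
$$

(a) In a full link, each $\nu_{u\bullet}$ and each $\nu_{\bullet v}$ is a sum of $a$ positive counts $\nu_{uv}$. By (4.4), each of the two subtracted sums in $S_m$ is therefore at most $a^{-m-1}\sum_{(u,v)}\nu_{uv}^{-m}$. Applying (4.4) once more, now to all $a^2$ counts, we obtain
$$
S_m\ \ge\ 2(1-a^{-m-1})\sum_{(u,v)}\nu_{uv}^{-m}\ \ge\ 2\big(a^{2(m+1)}-a^{m+1}\big)k^{-m}>0 .
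$$
Fullness implies $a^2\le k$. Lemma 4.1 and (4.5), with $r=a^2$ and $r=a$, now give (4.1) and the positivity of its right side.

For a uniform link, every use of (4.4) is an equality. Conversely, equality in (4.1) forces equality in the second step for $m=1$, so all $\nu_{uv}$ are equal.

(b) Write $S_m$ with one bracket for each symbol of each column:
$$
S_m=\sum_u\Big[\sum_v\nu_{uv}^{-m}-\nu_{u\bullet}^{-m}\Big]+\sum_v\Big[\sum_u\nu_{uv}^{-m}-\nu_{\bullet v}^{-m}\Big].
$$
Suppose a symbol occurs $t$ times in its column and is paired with $r$ different symbols of the other column. By (4.4), its bracket is at least $(r^{m+1}-1)t^{-m}\ge0$. In a non-pure link some symbol has $r\ge2$, and always $t\le k$. Hence
$$
S_m\ \ge\ (2^{m+1}-1)k^{-m}>0 .
$$
Lemma 4.1 and (4.5), with $r=2$ and $r=1$, give (4.2) and the positivity of its right side.

Equality for $m=1$ forces this symbol to have $r=2$, $t=k$ and two equal counts, which is the link described in the theorem. That link has $S_m=(2^{m+1}-1)k^{-m}$ for every $m$, so it attains the bound. $\square$

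The failure of (4.1) for general non-pure links is not confined to small arrays. Take any $a\ge2$ and any multiple $k$ of $a^2$, and pair a constant column with a column containing each symbol $k/a$ times. This link is not pure. It has $S_m=(a^{m+1}-1)k^{-m}$, which is the value for a uniform link divided by $2a^{m+1}$. By Lemma 4.1 it violates (4.1).

## 5. The site linkage spectrum

Let $E'$ be a non-empty set of links of $\Sigma$. The multiset of their potentials is the *site linkage spectrum* of [1]. In that work a row $x$ is scored by
$$
Q(x)=\frac1{|E'|}\sum_{(i,j)\in E'}\big[\mathfrak D(Y_{i,j})-\mathfrak D(Y_{i,j}^x)\big],
$$
and a row $x^*$ of maximal score is removed. The conclusion $Q(x^*)>0$ of [1, Theorem 5.1] is correct. Its quantitative part depends on the ground state and has to be amended.

**Theorem 5.1.** *Suppose the fraction $p$ of pure links in $E'$ is less than $1$. Then*
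$$
Q(x^*)\ \ge\ \frac{1-p}{k-1}\left[g(k)-g\Big(\frac k2\Big)\right]>0 .
$$
*If in addition every non-pure link of $E'$ is full, then*
$$
Q(x^*)\ \ge\ \frac{2(1-p)}{k-1}\left[g\Big(\frac ka\Big)-g\Big(\frac k{a^2}\Big)\right].
$$

*Proof.* The maximal score is at least the mean score, and by (2.2)
$$
\frac1k\sum_xQ(x)=\frac1{|E'|}\sum_{(i,j)\in E'}\mathbb E_1[\mathcal Y_{i,j}].
$$
Pure links contribute $0$ by Theorem 3.1. Applying Theorem 4.1(b) to the other links gives the first bound, and applying Theorem 4.1(a) gives the second. $\square$

The second bound is the one stated in [1], and fullness cannot be dropped from it. Take $a=2$ and let $E'$ consist of the single link with rows $(0,0),(0,0),(0,1),(0,1)$. Every row has score $\frac13\ln\frac{32}{27}\approx0.057$. This equals the first bound and is less than the second, which is $\frac23\ln2$.
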